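Claude

*Autonomous unpublished manuscript*

УДК 519.856

# An implicit method of similar triangles for stochastic equilibria in transport networks

**Abstract**

We study logit equilibria with dispersion $\gamma>0$ on routes of bounded length. Let $T$ be the largest increase in expected trip cost caused by congestion at equilibrium, and let $\kappa_*=1+T/\gamma$. For the stable dynamics model with a solvable dual, a deterministic method reaches relative accuracy $\tilde\varepsilon$ in $\tilde O(\kappa_*+\sqrt{\kappa_*/\tilde\varepsilon})$ network loadings. Its flow fits the capacities once a fraction $\tilde\varepsilon$ of the trips is removed. For the Beckmann model with BPR exponent $1/\mu\ge1$, it needs $\tilde O(\kappa_*+\sqrt{\kappa_*/\mu})$ loadings, with polylogarithmic dependence on the accuracy. Apart from $\kappa_*$, the network size, demands and capacities enter these counts only through logarithms. Operations are counted in exact real arithmetic.

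## 1. Introduction

Baimurzina et al. [1] solve the duals of several traffic equilibrium problems by the universal method of similar triangles. For stochastic equilibria, their theorem guarantees accuracy $\varepsilon$ after

$$O\Big(SHn\sqrt{Hd\bar R^2/(\gamma\varepsilon)}\Big)\tag{1}$$

operations. Here $n$ is the number of edges, $S$ the number of origins, $H$ the maximal route length and $d$ the total demand. The quantity $\bar R$ is of the order of the Euclidean norm of all edge delays. The factor $SHn$ is the cost of one network loading, and the square root counts the loadings. This count grows with the network even when each driver is only mildly delayed. We replace it by a count governed by the delay of a single trip.

The order $(\gamma\varepsilon)^{-1/2}$ is restated in [2]. The accelerated methods [3, 4] have constants that depend on smoothness or on the constraint matrix. For the Beckmann model, strong convexity of the dual gives a linear rate with a condition number polynomial in the demands and cost slopes; local linear rates are studied in [5]. The cutting-plane method [6] uses $\tilde O(n)$ loadings and $\tilde O(n^3)$ further operations. The almost-linear multicommodity flow algorithm [7] needs costs separable over edges and commodities, which route entropy is not.

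The closest line of work concerns parallel solvers for packing linear programs whose iteration counts do not depend on the width of the matrix [8–11]. The best count known to us is $\tilde O(\tilde\varepsilon^{-2})$ [11]. Acceleration was achieved for a sequential method [12], and its parallel version is recorded as open in [13]. Our method also settles that question.

Sections 2 and 3 recall the primal and dual problems, following [1], and relax the demand equations to packing constraints.

Section 4 presents the method. Its outer step is a contracting proximal step [14]. It is also an implicit discretization of best response dynamics, whose duality gap decays exponentially [15]. The inner loop uses relative strong convexity [16], a separable majorant of the kind used in tomography [17], and a combination of descent and mirror inequalities as in [10]. A small floor on the variables appears in [9]. The new point is that the floor lets each implicit step certify that the next one can be solved in polylogarithmically many loadings.

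Section 5 recovers equilibria from the output of the method.

Section 6 describes the loading. It also gives a randomized variant that, in the spirit of [18], replaces most loadings by sampling.

Section 7 states the theorem, compares it with (1), and proves a matching lower bound for local methods when $\kappa_*=O(1/\tilde\varepsilon)$. We do not improve the bounds of [1] for $\gamma\to0+$.

## 2. Extremal principles for stochastic equilibria

The network is a directed graph with $n$ edges and no isolated vertices. Each origin–destination pair $w\in OD$ has demand $d_w$, and $d=\sum_wd_w$. As in [1, Section 6], its route set $P_w\ne\emptyset$ consists of all walks from its origin to its destination with between $1$ and $H$ edges.

Let $\Theta_{ep}$ be the number of times route $p$ uses edge $e$. For an edge vector $t$, write $t(p)=\sum_e\Theta_{ep}t_e$. The set of route flows is

$$X=\Big\{x\ge0:\ \sum_{p\in P_w}x_p=d_w,\ w\in OD\Big\}.$$

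The Beckmann model has travel times $\tau_e(s)=\bar t_e(1+\rho(s/\bar f_e)^{1/\mu})$ with $0<\mu\le1$. All data are positive. Put $\sigma_e(s)=\int_0^s\tau_e$. The stochastic equilibrium solves

$$\mathcal P(x)=\sum_e\sigma_e((\Theta x)_e)+\gamma\sum_w\sum_{p\in P_w}x_p\ln(x_p/d_w)\to\min_{x\in X}.$$

In the stable dynamics model it solves

$$\mathcal P_0(x)=\langle\bar t,\Theta x\rangle+\gamma\sum_w\sum_{p\in P_w}x_p\ln(x_p/d_w)\to\min_{x\in X,\ \Theta x\le\bar f}.$$

Vector inequalities and maxima are coordinatewise. As in [1], arithmetic operations, $\exp$ and $\ln$ have unit cost. The symbol $\tilde O$ hides a fixed polynomial in the logarithms of $n,H,\kappa_*$ and of the accuracy, $\mu,d,\gamma,\rho,\bar t_e,\bar f_e$ and their reciprocals.

## 3. The dual problem and its packing form

The expected cost of a trip of pair $w$ is

$$c_w(t)=-\gamma\ln\sum_{p\in P_w}e^{-t(p)/\gamma}.$$

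The two dual problems [1, Section 3] minimize, over $t\ge\bar t$, the functions

$$F(t)=-\sum_wd_wc_w(t)+\sum_e\sigma_e^*(t_e),\qquad F_0(t)=-\sum_wd_wc_w(t)+\langle\bar f,t-\bar t\rangle .$$

Let $t_*$ be a minimizer for the model under consideration. For stable dynamics we assume, as [1] does, that one exists. Define

$$T=\max_w\big(c_w(t_*)-c_w(\bar t)\big),\qquad\kappa_*=1+T/\gamma .$$

For stable dynamics, the inequality $F_0(t_*)\le F_0(\bar t)$ gives

$$\langle\bar f,t_*-\bar t\rangle\le dT.\tag{2}$$

Write $t=\bar t+\gamma\lambda$ and $b_e=\rho\bar t_e/\gamma$, and set

$$q_e(s)=b_e(s/\bar f_e)^{1/\mu},\qquad C(f)=\sum_e\int_0^{f_e}q_e=\frac{\mu}{1+\mu}\langle f,q(f)\rangle,$$

$$h(\lambda)=\max_{f\ge0}\{\langle\lambda,f\rangle-C(f)\}.$$

Then $\nabla h=q^{-1}$. Let $x^0_p=d_we^{(c_w(\bar t)-\bar t(p))/\gamma}$ be the logit flow at free-flow times. Put $\Phi_0=\sum_wd_wc_w(\bar t)$ and $\mathrm{KL}(x)=\sum_px_p\ln(x_p/x_p^0)$. For $x\in X$,

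$$\mathcal P_0(x)=\Phi_0+\gamma\mathrm{KL}(x),\quad\mathcal P(x)=\mathcal P_0(x)+\gamma C(\Theta x),\quad F(t)=\gamma h(\lambda)-\sum_wd_wc_w(t).\tag{3}$$

From now on the $b_e>0$ may be arbitrary, with $F$ defined by (3).

We allow trips to remain unserved and reward each served trip by a parameter $\kappa\ge2$. Let $X_\le$ be defined as $X$, with $\le d_w$ in place of $=d_w$. For $y=(\lambda,\zeta)$ with $\zeta\in\mathbb R^{OD}$, and for $p\in P_w$, put

$$y(p)=\lambda(p)+\zeta_w,\qquad x_p(y)=x_p^0e^{\kappa-y(p)},\qquad f(y)=\Theta x(y),\qquad m_w(y)=\sum_{p\in P_w}x_p(y),$$

$$\Psi(y)=\sum_px_p(y),\qquad G(y)=\Psi(y)+h(\lambda)+\sum_wd_w\zeta_w,\qquad J(x)=\mathrm{KL}(x)-(1+\kappa)\sum_px_p .$$

Fenchel's inequality for the exponential reads

$$\Psi(y)+J(x)+\sum_px_py(p)\ge0\quad(x\ge0),\tag{4}$$

with equality at $x=x(y)$. Also $J\ge-(1+\kappa)d$ on $X_\le$, because $x_p\ln(x_p/x_p^0)-x_p\ge-x_p^0$.

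Minimizing $G$ over all real $\zeta$ gives

$$G(y)\ge(1+\kappa)d+(F(t)+\Phi_0)/\gamma,\tag{5}$$

with equality at $\zeta_w=\kappa-(c_w(t)-c_w(\bar t))/\gamma$. We denote this point for $t=t_*$ by $y_*=(\lambda_*,\zeta_*)$.

## 4. The implicit method of similar triangles

This section uses only that $\Theta\ge0$ and that $x^0\in X$ is positive. Fix $\delta\in(0,1]$. For a number $L\ge1$ put

$$\theta=\min\Big\{\frac1{\kappa+L},\sqrt{\frac{\mu L}{\kappa+L}}\Big\},\qquad\eta=de^{-L/2},\qquad K=12L,\qquad\alpha=\frac1{8K}.$$

Define the floor $\underline f$ by $\underline f_eq_e(\underline f_e)=\eta$. Choose $L$ so that

$$e^{L/2}\ge\frac2\mu(2\kappa+L+4),\qquad e^{L/2}\ge\frac{8n}{\theta\delta},\qquad\Theta x^0\le e^L\underline f.\tag{6}$$

Since $\underline f_e\ge e^{-L/4}\min\{\bar f_e,d/b_e\}$, it suffices to take

$$L=O\Big(\ln\frac{n\kappa U}{\mu\delta}\Big),\qquad U=2+\max_e\,(\Theta x^0)_e\max\{1/\bar f_e,\,b_e/d\}.$$

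The state of the method consists of $y\ge0$, $\hat x\in X_\le$ and $\hat f\ge\max\{\underline f,\Theta\hat x\}$. Given the state and an edge vector $z\ge0$, define

$$W(z)=\min_{v\ge0}\Big\{\Psi\big((1-\theta)y+\theta(z,v)\big)+\theta\sum_wd_wv_w\Big\}.$$

With the minimizing $v$, put

$$y[z]=(1-\theta)y+\theta(z,v),\qquad g(z)=(1-\theta)\hat f+\theta f(y[z]).$$

The function $W$ is convex, and $\nabla W(z)=-\theta f(y[z])$. The optimality conditions for $v$ are

$$m_w(y[z])\le d_w,\qquad v_w\big(d_w-m_w(y[z])\big)=0.\tag{7}$$

**Implicit Method of Similar Triangles**

Start from $\lambda=0$, $\zeta_w=\kappa+L$, $\hat x=0$, $\hat f=\underline f$. Repeat the following $\lceil L/\theta\rceil$ times.

1. Set $s:=\hat f$. Repeat $\lceil32K^2\rceil$ times: $\ s:=\max\{\underline f,\ (1-\alpha)s+\alpha g(q(s))\}$.
2. Set $z:=q(s)$ and replace the state by
$$y^+=y[z],\qquad\hat x^+=(1-\theta)\hat x+\theta x(y^+),\qquad\hat f^+=\max\{\underline f,g(z)\}.$$

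By (7), the constraints on the state are preserved. Let $\Delta=J(\hat x)+C(\hat f)+G(y)$. We prove by induction that after $k$ outer steps

$$\Delta\le(1-\theta)^k(\kappa+L+2)d+4n\eta/\theta,\tag{8}$$

$$\theta f(y)\le(\theta+\mu L)\hat f.\tag{9}$$

Both hold at the start, since $C(\underline f)\le n\eta\le d$, $\Psi(y)\le d$ and $f(y)=e^{-L}\Theta x^0\le\underline f$.

As $G\ge0$, we have $C(\hat f)\le\Delta+(1+\kappa)d$. Thus (8) and (6) give $C(\hat f)\le(2\kappa+L+4)d$, and then

$$\langle\hat f,q(\hat f)\rangle\le e^L\eta,\qquad\underline f\ge e^{-\mu L}\hat f\ge(1-\mu L)\hat f.\tag{10}$$

The second part follows from the first because $(\hat f_e/\underline f_e)^{1+1/\mu}\le e^L$. Now assume (8) and (9), and consider the next outer step.

**The largest possible flow.** Put $\bar x=x((1-\theta)y)$ and $\bar g=(1-\theta)\hat f+\theta\Theta\bar x$. Then $g(z)\le\bar g$ for all $z\ge0$.

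Hölder's inequality gives $(\Theta\bar x)_e\le f_e(y)^{1-\theta}f_e(0)^\theta$, and (6) gives $f(0)\le e^{\kappa+L}\hat f$. By (9) and the choice of $\theta$,

$$\bar g\le\big[1-\theta+(\theta+\mu L)e^{\theta(\kappa+L)}\big]\hat f\le\big[1+2\theta^2(\kappa+L)+3\mu L\big]\hat f\le(1+5\mu L)\hat f.$$

Every inner iterate satisfies $s\ge\underline f$ and $s\ge(1-\theta)\hat f\ge\hat f/2$. Together with (10), this yields

$$\bar g-s\le6\mu L\hat f\le\mu Ks.\tag{11}$$

**A separable majorant.** For $z>0$ and $z'\ge0$ we claim that

$$W(z')-W(z)-\langle\nabla W(z),z'-z\rangle\le\frac12\sum_e\big(\bar g_e-g_e(z)\big)\frac{(z_e'-z_e)^2}{z_e}.\tag{12}$$

Bound $W(z')$ using the vector $v$ that is optimal for $z$. Put $x=x(y[z])$. For a route $p$, let $\ell=\theta z(p)$ and $\omega=\theta(z'(p)-z(p))\ge-\ell$. This route contributes

$$x_p(e^{-\omega}-1+\omega)=x_p\omega^2\int_0^1(1-r)e^{-r\omega}dr\le x_p\omega^2\int_0^1(1-r)e^{r\ell}dr\le\frac{\omega^2}{2\ell}\,x_p(e^\ell-1).$$

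The last step is Chebyshev's integral inequality. Now $x_pe^\ell\le\bar x_p$, and the Cauchy–Schwarz inequality gives

$$\omega^2/\ell\le\theta\sum_e\Theta_{ep}(z'_e-z_e)^2/z_e .$$

Summing over $p$ proves (12).

**Descent in the inner loop.** Let

$$\varphi(z)=W(z)+h(z)-(1-\theta)\langle\hat f,z\rangle .$$

Let $s,s'$ be consecutive inner iterates, and put $z=q(s)$, $z'=q(s')$, $g=g(z)$. Then $\nabla\varphi(z)=s-g$. Each $s_e$ moves towards $g_e$ by at most $\alpha|s_e-g_e|$. Hence

$$a_e:=(s_e-g_e)(z_e-z_e')\ge0 .$$

Put $a=\sum_ea_e$. By (11), $z'\le e^{\alpha K}z\le2z$. Since $q_e$ is convex and $q_e'(s_e)=q_e(s_e)/(\mu s_e)$,

$$\frac{|z_e'-z_e|}{z_e}\le\min\Big\{1,\frac{2\alpha|s_e-g_e|}{\mu s_e}\Big\}.$$

By (11) again, $\bar g_e-g_e\le\mu Ks_e+|s_e-g_e|$. So the right side of (12) is at most $(\alpha K+\frac12)a$. Moreover,

$$h(z')-h(z)-\langle s,z'-z\rangle\le\langle s'-s,z'-z\rangle\le\alpha a .$$

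Therefore

$$\varphi(z')\le\varphi(z)-\big(\tfrac12-\alpha K-\alpha\big)a\le\varphi(z)-a/4.\tag{13}$$

**Linear convergence of the inner loop.** Let $z^\circ$ minimize $\varphi$ on $\{z\ge q(\underline f)\}$. It exists because $h$ is superlinear. Put

$$D(z)=h(z^\circ)-h(z)-\langle\nabla h(z),z^\circ-z\rangle .$$

The definition of $s'$ gives $\langle\alpha(s-g)+s'-s,\,z^\circ-z'\rangle\ge0$. By the three-point identity for Bregman divergences,

$$\alpha\langle s-g,z-z^\circ\rangle\le D(z)-D(z')+\alpha a.$$

Convexity of $W$ gives

$$\langle s-g,z-z^\circ\rangle\ge\varphi(z)-\varphi(z^\circ)+D(z).\tag{14}$$

These two inequalities and (13) show that $V(z)=D(z)+4\alpha(\varphi(z)-\varphi(z^\circ))$ satisfies

$$V(z')\le(1-\alpha)V(z),\qquad\alpha a\le V(z).$$

Optimality means $z^\circ=q(\max\{\underline f,g(z^\circ)\})$, so $z^\circ\le e^Kq(\hat f)$ by (11). At the first iterate, $|s-g|\le K\hat f$. By (14) and (10), the initial value of $V$ is at most $Ke^{K+L}\eta$.

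Consider the last iterate, with $z'$ denoting one further, hypothetical step. As $K\ge12$,

$$e^Ka/\alpha\le64K^3e^{2K+L-4K}\eta\le\eta.\tag{15}$$

**The residual of the implicit step.** At the last iterate, convexity of $C$ gives

$$r:=C(g)+h(z)-\langle z,g\rangle\le\sum_e|s_e-g_e|\,|z_e-q_e(g_e)|.$$

There are three cases.

- If $g_e\ge s_e$, then $q_e'(g_e)\le e^Kq'_e(s_e)$ by (11). Hence $q_e(g_e)-z_e\le e^K(z_e'-z_e)/\alpha$.
- If $g_e<s_e$ and $s_e'>\underline f_e$, convexity of $q_e$ gives $z_e-q_e(g_e)\le(z_e-z_e')/\alpha$.
- If $g_e<s_e$ and $s'_e=\underline f_e$, then $s_e\le2\underline f_e$ and $z_e-q_e(g_e)\le z_e-z_e'+q_e(\underline f_e)$.

In every case, edge $e$ contributes at most $e^Ka_e/\alpha+2\eta$. By (15), $r\le3n\eta$.

**The outer step.** Put $x^+=x(y^+)$ and $f^+=\Theta x^+$. Use (4) as an equality at $(x^+,y^+)$ and as an inequality at $(x^+,y)$. With (7), this gives

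$$\Psi(y^+)\le(1-\theta)\Psi(y)-\theta\Big(J(x^+)+\langle z,f^+\rangle+\sum_wd_wv_w\Big).$$

Since $\langle z,\hat f\rangle-h(z)\le C(\hat f)$, we also have

$$C(\hat f^+)\le n\eta+C(g)\le n\eta+r+(1-\theta)C(\hat f)+\theta\big(\langle z,f^+\rangle-h(z)\big).$$

Add these inequalities and use the convexity of $J$ and $h$. The result is

$$\Delta^+\le(1-\theta)\Delta+4n\eta .$$

This proves (8), and hence (10), for the new state. Consequently $\hat f\ge\underline f\ge(1-\mu L)\hat f^+$, and

$$\theta f^+\le\hat f^+-(1-\theta)\hat f\le(\theta+\mu L)\hat f^+.$$

This is (9), and the induction is complete.

By (6) and (8), the output satisfies

$$\Delta\le\delta d,\qquad C(\hat f)\le(\kappa+2)d.\tag{16}$$

The number of evaluations of $g$ is

$$O(L^3/\theta)=O\big(L^4(\kappa+\sqrt{\kappa/\mu})\big).\tag{17}$$

## 5. Application of the method to equilibria in transport networks

Let $u_w=d_w-\sum_{p\in P_w}\hat x_p$ be the unserved demand at the end of the run, and let $u=\sum_wu_w$. We output

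$$t=\bar t+\gamma\lambda,\qquad x_p=\hat x_p+(u_w/d_w)x_p^0\quad(p\in P_w).$$

Then $x\in X$. Put $Z=\Phi_0+\gamma(\mathrm{KL}(\hat x)+u)$. We need three estimates:

$$\mathcal P_0(x)\le Z,\tag{18}$$

$$Z+\gamma\kappa u+\gamma C(\hat f)+F(t)\le\gamma\delta d,\tag{19}$$

$$Z\ge\sum_wd_wc_w(t_*)-\langle t_*-\bar t,\hat f\rangle-Tu.\tag{20}$$

For (18), split $x^0_p$ in the proportions $1-u_w/d_w$ and $u_w/d_w$. The log-sum inequality gives

$$\mathrm{KL}(x)\le\mathrm{KL}(\hat x)+\sum_w(d_w-u_w)\ln\frac{d_w}{d_w-u_w}\le\mathrm{KL}(\hat x)+u .$$

Estimate (19) follows from (5) and (16). Estimate (20) follows from (4) at $(\hat x,y_*)$, using $\Psi(y_*)=d$ and $\Theta\hat x\le\hat f$.

**The Beckmann model.** Put $\beta=H\delta d/\min_e\bar f_e$. Choose $\delta$ as the largest power of $1/2$ for which

$$\beta\le\mu/2,\qquad\delta d+\beta\big(2(\kappa+2)d/\mu+C(\bar f)\big)\le\varepsilon/\gamma .$$

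Accept the run if $u\le\delta d$.

For an accepted run, $\Theta x\le\hat f+\beta\bar f$. Convexity and homogeneity of $C$ give

$$C(\Theta x)\le(1-\beta)^{-1/\mu}C(\hat f)+\beta C(\bar f)\le(1+2\beta/\mu)C(\hat f)+\beta C(\bar f).$$

With (3), (16), (18) and (19), we obtain

$$\mathcal P(x)+F(t)\le\varepsilon.\tag{21}$$

For any run, (20) and Fenchel's inequality for $C$ give $Z+\gamma C(\hat f)\ge-F(t_*)-Tu$. Then (19) implies $(\gamma\kappa-T)u\le\gamma\delta d$. So the run is accepted whenever $\kappa\ge2\kappa_*$.

**The stable dynamics model.** Let $\tilde\varepsilon\in(0,1]$ and put $\beta=\tilde\varepsilon/2$. Run the method with auxiliary parameters $b_e=d/(n\bar f_e)$ and $\delta=\mu$, where $\mu$ is the largest power of $1/2$ such that

$$\big(2n(\kappa+2)/\mu\big)^\mu\le1+\beta .$$

Then $\mu\le\beta$ and $1/\mu=O(\tilde\varepsilon^{-1}\ln(n\kappa/\tilde\varepsilon))$. Accept the run if $u\le\beta d$.

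The bound on $C(\hat f)$ in (16) gives $\hat f\le(1+\beta)\bar f$. Also,

$$F_0(t)\le F(t)+\gamma C(\bar f)\le F(t)+\gamma\mu d .$$

By (20) and (2), $Z\ge-F_0(t_*)-\beta dT-Tu$. Substituting into (19), we get

$$F_0(t)-F_0(t_*)+(\gamma\kappa-T)u\le(2\gamma+T)\beta d.\tag{22}$$

If $\kappa\ge2\kappa_*$, then $\gamma\kappa-T\ge2\gamma+T$, so the run is accepted.

For any accepted run, (18), (19) and (22) give

$$\mathcal P_0(x)+F_0(t)\le\tilde\varepsilon\gamma d,\qquad F_0(t)-F_0(t_*)\le\tilde\varepsilon(\gamma+T)d.\tag{23}$$

Furthermore, $x'=\hat x/(1+\beta)$ satisfies

$$0\le x'\le x,\qquad\Theta x'\le\bar f,\qquad\|x-x'\|_1\le\tilde\varepsilon d.\tag{24}$$

In both models we try $\kappa=2,4,8,\dots$ until a run is accepted. This happens with $\kappa\le4\kappa_*$, so $T$ need not be known.

## 6. Exact and sampled computation of gradients

**Exact loadings.** Write $y[z]=(\lambda^+,\zeta^+)$ and $t^+=\bar t+\gamma\lambda^+$. By (7),

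$$\zeta_w^+=\max\big\{(1-\theta)\zeta_w,\ \kappa-(c_w(t^+)-c_w(\bar t))/\gamma\big\}.$$

The vector $f(y[z])$ is the logit edge flow at times $t^+$ with demands $m_w=m_w(y[z])$. It is computed by the forward and backward passes of [1, Section 6], which we recall.

Fix an origin $i$ and put $k_e=e^{-t_e^+/\gamma}$. Let $A^0$ be the indicator vector of $i$, and let

$$A_j^{l+1}=\sum_{e=(j'\to j)}A^l_{j'}k_e .$$

Then $e^{-c_{ij}(t^+)/\gamma}=\sum_{l=1}^HA_j^l$, which determines $\zeta^+_{ij}$ and $m_{ij}$.

Put $\pi_j=m_{ij}e^{c_{ij}(t^+)/\gamma}$ for $(i,j)\in OD$, and $\pi_j=0$ otherwise. Let $B^H=\pi$ and

$$B_j^l=\pi_j+\sum_{e=(j\to j')}k_eB_{j'}^{l+1}.$$

The flow from origin $i$ on the edge $e=(j\to j')$ equals

$$\sum_{l=0}^{H-1}A_j^lk_eB_{j'}^{l+1}.\tag{25}$$

So one evaluation of $g$ is one loading and costs $O(SHn)$ operations. The vector $\hat x$ is never written out. We only average its edge flows and its served demands.

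**Sampled loadings.** Consider stable dynamics, and suppose that a number $\kappa\ge2\kappa_*$ is given. Let $G_0$ be $G$ with $\langle\bar f,\lambda\rangle$ in place of $h(\lambda)$. Then (5) holds for $G_0$ and $F_0$. Moreover $y_*\ge0$, and $\langle\bar f,\lambda_*\rangle\le\kappa d$ by (2).

For this variant take

$$\theta=\frac1{\kappa+L},\qquad\xi=\frac{c\tilde\varepsilon}L,\qquad M=\lceil L/\xi^2\rceil,$$

where $c$ is a small absolute constant. Choose $L\ge1$ of logarithmic size with $\Theta x^0\le e^L\bar f$ and $10nM/\theta\le e^L$.

Start from the same $y$ as before and perform $\lceil L/\theta\rceil$ stages $y:=y[\bar z]$, with $\bar z$ constructed below. We maintain $m_w(y)\le d_w$ and $f(y)\le9\bar f$. By Hölder's inequality, $\bar x=x((1-\theta)y)$ then satisfies

$$\sum_{p\in P_w}\bar x_p\le3d_w,\qquad\Theta\bar x\le27\bar f .$$

At the start of a stage, store the tables $A,B$ for $\bar x$ together with their partial sums. A route can now be drawn with probability proportional to $\Theta_{ep}\bar x_p$ in $\tilde O(H)$ operations. To do so, choose an origin and a position according to the terms of (25), and extend the walk in both directions. A route of $P_w$ is drawn proportionally to $\bar x_p$ in the same way, using $A$ alone.

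For $z\ge0$ we have

$$x_p(y[z])=\frac{\bar x_pe^{-\theta z(p)}}{\max\{1,\chi_w\}},\qquad\chi_w=\frac1{d_w}\sum_{p\in P_w}\bar x_pe^{-\theta z(p)}\le3.\tag{26}$$

For each used edge, draw $\tilde O(\xi^{-2})$ routes through it. For each of these, estimate $\chi_w$ from $\tilde O(\xi^{-2})$ further routes. By Hoeffding's inequality, this gives with high probability an estimate $\tilde f\in[0,27\bar f]$ such that $|\tilde f-f(y[z])|\le\xi\bar f$. The cost is $\tilde O(Hn\xi^{-4})$. We use fresh samples every time and assume that all estimates are this accurate.

Put $z_e^0=d/(n\bar f_e)$ and

$$z_e^{j+1}=z_e^j\exp\big(\xi(\tilde f_e^j/\bar f_e-1)\big),\qquad\bar z=\frac1M\sum_{j<M}z^j,$$

where $\tilde f^j$ is the estimate at $z^j$. Let $\varphi_0(z)=W(z)+\theta\langle\bar f,z\rangle$. It differs from $G_0(y[z])$ by a constant, and $\varphi_0(\lambda_*)\le4d$. The nonnegative numbers

$$E_j=\sum_e\bar f_e\big(\lambda_{*e}\ln(\lambda_{*e}/z_e^j)-\lambda_{*e}+z_e^j\big)$$

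satisfy $E_0\le2\kappa dL$ and

$$E_{j+1}-E_j\le-\frac\xi\theta\langle\nabla\varphi_0(z^j),z^j-\lambda_*\rangle+O(\xi^2)\langle\bar f,z^j+\lambda_*\rangle .$$

Sum over $j$, and use convexity and $\theta\langle\bar f,\bar z\rangle\le\varphi_0(\bar z)$. We get

$$\varphi_0(\bar z)-\varphi_0(\lambda_*)\le O(\xi)\big(d+\varphi_0(\bar z)\big).$$

For small $c$, it follows that $\varphi_0(\bar z)\le\varphi_0(\lambda_*)+O(\xi d)\le5d$.

In particular, $z^M\le2M\bar z\le e^Lz^0$. By the update rule, the average of the vectors $f(y[z^j])$ is then at most $(1+2\xi)\bar f$. By (26) and Jensen's inequality, $x(y[\bar z])$ is at most three times the average of the $x(y[z^j])$. Together with (7), this restores both invariants.

Finally, $G_0(y[\lambda_*])\le G_0((1-\theta)y+\theta y_*)$. By convexity,

$$G_0(y[\bar z])-G_0(y_*)\le(1-\theta)\big(G_0(y)-G_0(y_*)\big)+O(\xi d).$$

The initial value of $G_0$ is at most $(\kappa+L+1)d$, so the final error is $O(\xi d/\theta)$. For small $c$, (5) gives

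$$F_0(t)-F_0(t_*)\le\tilde\varepsilon\gamma\kappa d.\tag{27}$$

## 7. Main theorem and comparison of estimates

The count (17), the guarantees (21), (23), (24), (27) and the costs from Section 6 prove the following.

**Theorem.** *Let $\gamma>0$, let the routes be as in Section 2, and let $\kappa_*=1+T/\gamma$. For stable dynamics, assume that the dual minimum is attained and that $0<\tilde\varepsilon\le1$. The following can be computed within the operation counts of Table 1.*

*(a) For the Beckmann model with $0<\mu\le1$: points $x\in X$ and $t\ge\bar t$ with duality gap at most $\varepsilon$.*

*(b) For stable dynamics: points $x\in X$ and $t\ge\bar t$ satisfying (23) and (24).*

*(c) For stable dynamics, given $\kappa\ge2\kappa_*$: a dual point $t\ge\bar t$ that satisfies (27) with probability at least $0.99$.*

*The methods in (a) and (b) are deterministic and do not use $T$. They return $\Theta x$ explicitly, and $x$ as a mixture of logit flows.*

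Table 1

| Case | Arithmetic operations |
|---|---|
| (a) Beckmann | $\tilde O\big(SHn\,(\kappa_*+\sqrt{\kappa_*/\mu})\big)$ |
| (b) Stable dynamics | $\tilde O\big(SHn\,(\kappa_*+\sqrt{\kappa_*/\tilde\varepsilon})\big)$ |
| (c) Stable dynamics, dual point only | $\tilde O\big(\kappa Hn\,(S+\tilde\varepsilon^{-6})\big)$, logarithms of $\kappa$ also hidden |

**Comparison with (1).** For the standard BPR function, $\mu=1/4$, row (a) is $\tilde O(\kappa_*SHn)$. The dependence $\varepsilon^{-1/2}$ has become polylogarithmic. In row (c), the same is true of the term that contains $S$.

For row (b), put $Q=\max_p\|\Theta_{\cdot p}\|_2\,\|t_*-\bar t\|_2$. In [1], the $H$ under the root stands for $\max_p\|\Theta_{\cdot p}\|_2^2$. So the number of loadings in (1) has order $Q\sqrt{d/(\gamma\varepsilon)}$. By the Cauchy–Schwarz inequality, $T\le Q$. Suppose that $\gamma\le T$ and $\varepsilon\le\gamma d$.

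- Taking $\tilde\varepsilon=\varepsilon/(2dT)$ makes both errors in (23) at most $\varepsilon$. This needs $\tilde O(T\sqrt{d/(\gamma\varepsilon)})$ loadings, a gain of $Q/T$ up to logarithms.
- The guarantee in [1] also includes the penalty $3R\|(\Theta x-\bar f)_+\|_2$, where $R=\|t_*-\bar t\|_2/\sqrt2$. By (24), this penalty is at most $3Q\tilde\varepsilon d$. Taking $\tilde\varepsilon=\varepsilon/(4dQ)$ therefore gives that same guarantee, with a gain of $\sqrt{Q/T}$ up to logarithms.

The ratio $Q/T$ has order $\sqrt n$ for a union of copies of a fixed congested network. It is $\Omega(n^{1/4})$ for a square grid with $H\asymp\sqrt n$, if the edge delays are bounded and are of order one on a constant fraction of the edges.

When $\gamma d$ is much smaller than $\varepsilon$, the additive term $\kappa_*$ can make (1) the better bound.

**A lower bound for local methods.** Call a deterministic method *local* if it works as follows. Every pair and every edge starts from its own data and from common parameters. In each round, a pair exchanges arbitrary messages with the edges on its routes. At the end, each pair outputs its own route flows. With $\kappa$ given, method (b) is local, and a loading takes two rounds.

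Let $3\le\kappa\le1/\tilde\varepsilon$ and $\tilde\varepsilon\le1/100$. We show that a local method needs $\Omega(\sqrt{\kappa/\tilde\varepsilon})$ rounds to ensure (24) on all instances with $2\kappa_*\le\kappa$. This matches (b) up to logarithms.

Let $d=2k+1$ be the largest odd integer not exceeding $\frac1{10}\sqrt{\kappa/\tilde\varepsilon}$, and put $\phi=2\tilde\varepsilon d\le1/5$. Take pairs $j=-k,\dots,k$ with unit demand. Pair $j$ has two routes of equal free-flow time, through the bottleneck edges numbered $j-\frac12$ and $j+\frac12$. Its access edges are private and have capacity $2$. The leftmost bottleneck has capacity $\frac12-\phi$, the rightmost has capacity $\frac12+\phi$, and the others have capacity $1$.

Let the bottleneck delays decrease to zero from left to right in steps of $\gamma\ln\frac{1+2\phi}{1-2\phi}\le5\gamma\phi$. The logit flow then saturates every bottleneck exactly, so these delays are optimal. Hence $T\le5\gamma\phi d\le\gamma\kappa/10$, and $2\kappa_*\le\kappa$.

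The bottlenecks left of zero have total capacity $k+\frac12-\phi$, and they carry all trips of the $k$ pairs $j<0$. So (24) forces pair $0$ to send less than $\frac12$ to the left. If the two end capacities are exchanged, it must send less than $\frac12$ to the right. Pair $0$ cannot distinguish these two instances in fewer than $d$ rounds, which proves the bound.

**Packing programs.** Section 4 also solves

$$\mathrm{OPT}=\max\{\|x\|_1:\ x\ge0,\ \Theta x\le\mathbf 1\}$$

for any nonnegative $n\times d$ matrix $\Theta$ without zero columns. It reaches relative accuracy $3\tilde\varepsilon$ using $\tilde\varepsilon^{-1}\mathrm{polylog}(nd/\tilde\varepsilon)$ products with $\Theta$ and $\Theta^\top$.

Scale $\Theta$ so that the smallest column maximum is $1$. Then $\mathrm{OPT}\ge1$, and every feasible $x$ satisfies $x\le\mathbf 1$. Delete the columns that have an entry above $d/\tilde\varepsilon$; this loses at most $\tilde\varepsilon$. Let $d$ and $\mathrm{OPT}$ now refer to the remaining columns.

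Treat each column as a pair with one route. Take $d_w=x_p^0=\bar f_e=1$, $b_e=1/n$, $\delta=1/d$ and $\kappa=(3+\ln d)/\tilde\varepsilon$. Let $\mu$ be the largest power of $1/2$ with $(2nd(\kappa+2)/\mu)^\mu\le1+\tilde\varepsilon$. Then (16) gives $\Theta\hat x\le(1+\tilde\varepsilon)\mathbf 1$.

For an optimal $x^*$, (4) gives $G(y)\ge-J(x^*)-C(\mathbf 1)$. Since $\Delta\le1$ and $C(\mathbf 1)\le1$,

$$J(\hat x)\le2-(1+\kappa)\mathrm{OPT}.$$

The inequality $s\ln s\ge-s\ln d-1/d$ gives

$$J(\hat x)\ge-1-(1+\kappa+\ln d)\|\hat x\|_1 .$$

Hence $\|\hat x\|_1\ge(1-\tilde\varepsilon)\mathrm{OPT}$, and $\hat x/(1+\tilde\varepsilon)$ is the required point. The number of products follows from (17).

The constants and logarithmic factors have not been optimized, and we have made no numerical experiments. We do not know whether the additive term $\kappa_*$ in Table 1 is necessary.
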